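# Disks and polygons as limit shapes of large steady states of a modified Hele-Shaw problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Hao and Hu introduced a Hele-Shaw problem with surface tension, absorption and a constant influx $\beta$, and found non-circular steady states near the disk. We ask what its large convex steady states look like. Although the model is isotropic, they need not be round. We prove, without assumptions on symmetry or on the parameters, that every non-degenerate rescaled limit is a disk, a polygon, or a body bounded by finitely many circular arcs of equal radius. Corners are possible only if $\beta$ stays below $2$, and this threshold is sharp. Conversely, every regular body of this kind is a limit. This includes all regular polygons, all symmetric lenses and the Reuleaux triangle. A limit with a sufficiently flat corner must be regular, and its exterior angle $\Theta$ satisfies $2-\beta\sim\Theta^2/24$.

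## 1. Introduction

Surface tension tends to make a free boundary round, and a classical Hele-Shaw drop at rest is a disk. Sources and sinks change this picture. For tumor models of Hele-Shaw type, symmetry-breaking steady states were constructed by Friedman and Reitich [6] and by Borisovich and Friedman [3], and the type of the bifurcations was determined by Zhao and Shi [17]. Zhao, Hao and Hu [16] proposed a particularly simple model, in which fluid is absorbed in the bulk and supplied through the boundary at a constant rate $\beta$. They proved that non-circular steady states bifurcate from every disk. With a neural network, they also computed strongly non-circular shapes which their theory does not cover.

Less is known far from the disk. Global branches have been obtained for the periodic Muskat problem [4] and for capillary waves on a drop [12]. For large domains, the existing results on related problems point to smooth shapes. Boundary layer expansions for the modified Helmholtz equation force constant curvature in the work of Magnanini and Sakaguchi [10]. In the planar screened liquid drop model, large minimizers are disks in the subcritical regime [11], and the critical regime is governed by Euler's elastica [13]. For the model of [16], a formal boundary layer expansion likewise says that $(1-\beta/2)\kappa$ is nearly constant, where $\kappa$ is the curvature. This raises two questions:

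1) Must a large convex steady state look like a disk?

2) If not, which shapes occur, and for which values of the influx?

We show that the answer to the first question is no, because curvature can concentrate at isolated points. On the second question we prove the following.

- Every limit shape is a disk or is bounded by finitely many arcs of one common curvature, possibly zero. Corners require $\limsup\beta<2$ (Theorem 5.1).
- A limit shape with a sufficiently flat corner is regular, and the corner angle determines $2-\beta$ to leading order (Theorem 5.2).
- Every regular body of this kind is a limit shape (Theorem 6.1).

To our knowledge, the shape of large non-circular steady states of this model has not been studied in the literature. The closest phenomenon we know is due to Andrews [2]: homothetic solutions of the flow by a small power of curvature approach regular polygons. His equation is an ordinary differential equation with a first integral, whereas ours is nonlocal.

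We start from the boundary integral formulation used in [16] and borrow several other ideas. The test function of Lemma 3.2 comes from the method of interior parallels of Payne and Weinberger [14]. The treatment of atoms in Section 5 follows the concentration-compactness lemma of Lions [9]. The reduction in Section 4 is in the spirit of the center manifold method of Kirchgässner [8] and its nonlocal version [5]. The first step of Lemma 6.1 is analogous to the monotonicity theorem of Jerison and Nadirashvili [7].

## 2. The free boundary problem and its limit shapes

### 2.1. The model problem

The stationary system of [16] is

$$
\Delta\sigma=\sigma\ \text{ in }\Omega,\qquad \sigma=\mu+\kappa,\quad \frac{\partial\sigma}{\partial\mathbf n}=\beta\ \text{ on }\partial\Omega, \tag{2.1}
$$

where $\mu,\beta>0$ and $\mathbf n$ is the outward normal. A *steady state* is a smooth, bounded, simply connected domain $\Omega\subset\mathbb R^2$ in which (2.1) is solvable. The disk of radius $R$ is a steady state when $\beta=(\mu+1/R)I_1(R)/I_0(R)$.

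Let $\Omega$ be a simply connected $C^{1,1}$ domain of perimeter $L$. Parametrize its boundary counterclockwise by arclength, as $\mathbf x(s)$. We write $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf t=\mathbf n^\perp=(-\sin\theta,\cos\theta)$, so that $\kappa=\theta'$. Functions on the boundary are regarded as $L$-periodic functions on $\mathbb R$.

Let $u\in C^{1,1/2}(\overline\Omega)$ solve

$$
\Delta u=u\ \text{ in }\Omega,\qquad \partial_{\mathbf n}u=1\ \text{ on }\partial\Omega,
$$

and put $v(s)=u(\mathbf x(s))-1$. Since $\sigma=\beta u$, system (2.1) is equivalent to

$$
\kappa=\beta v+k,\qquad k=\beta-\mu. \tag{2.2}
$$

A $C^{1,1}$ domain satisfying (2.2) is smooth, by repeated use of the Schauder estimates. It will be convenient to measure the influx by

$$
\alpha=\frac1\beta-\frac12 .
$$

### 2.2. Limit shapes

A compact convex set $D$ with nonempty interior is a *limit shape* if there are convex steady states $\Omega_j$, with arbitrary parameters $\mu_j,\beta_j$ and perimeters $L_j\to\infty$, such that $\overline{\Omega}_j/L_j\to D$ in the Hausdorff distance. We usually omit the index $j$.

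For an $L$-periodic function $\psi$, let $[\psi]$ be the measure $L\psi(Lt)\,dt$ on $\mathbb T=\mathbb R/\mathbb Z$. Apply Helly's theorem to the monotone functions $\theta(Lt)$. Along a subsequence, $\mathbf x(Lt)/L$ converges to an arclength parametrization of $\partial D$, and $[\kappa]$ converges weakly to its curvature measure $\nu$. This measure determines $D$ up to a rigid motion. Its atoms are the exterior angles at the corners of $D$.

We call $D$ a *disk-polygon* if $\nu$ is a nonnegative multiple of $dt$ plus a finite, nonzero number of atoms. The *regular* disk-polygon $D_{n,\lambda}$ is given by

$$
\nu=2\pi\lambda\,dt+\frac{2\pi(1-\lambda)}n\sum_{i=1}^n\delta_{i/n},\qquad n\ge2,\quad 0\le\lambda<1,\quad (n,\lambda)\ne(2,0).
$$

Thus $D_{n,0}$ is the regular $n$-gon, $D_{2,\lambda}$ is a lens, and $D_{3,1/2}$ is the Reuleaux triangle.

Fix $\varrho>0$. A convex $C^{1,1}$ domain is *admissible* if $L\ge4$ and it contains a disk of radius $\varrho L$, which we center at the origin. If a limit shape contains a disk of radius $2\varrho$, then $\Omega_j$ is admissible for large $j$. In Sections 3–5, the constants $C$ depend only on $\varrho$.

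## 3. Estimates based on the boundary integral equation

### 3.1. Boundary integral formulation

Let $\Omega$ be admissible. For $|h|\le L/2$, put $r=|\mathbf x(s+h)-\mathbf x(s)|$ and $P=(\mathbf x(s+h)-\mathbf x(s))\cdot\mathbf n(s+h)\ge0$. Then

$$
r^2=\int_0^h\!\!\int_0^h\cos\big(\theta(s+t)-\theta(s+t')\big)\,dt\,dt',\qquad P=\int_0^h\sin\big(\theta(s+h)-\theta(s+t)\big)\,dt. \tag{3.1}
$$

The fundamental solution of $-\Delta+1$ is $K_0/2\pi$. The facts we need about the Bessel functions $K_i$ are listed in the Appendix. Green's formula and the jump relation give

$$
v-Av=f:=S-1+A1, \tag{3.2}
$$

where

$$
S(s)=\frac1\pi\int_{-L/2}^{L/2}K_0(r)\,dh,\qquad Aw(s)=\int_{-L/2}^{L/2}\mathcal A\,w(s+h)\,dh,\qquad \mathcal A=\frac{K_1(r)}{\pi r}P .
$$

Write $Q_\psi=\int_0^h t\,|\psi(s+t)|\,dt\ge0$. The part of $\mathcal A$ that is linear in $\kappa$ is $\mathcal A_0=K_1(|h|)Q_\kappa/(\pi|h|)$. By Fubini's theorem,

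$$
\int_{\mathbb R}\mathcal A_0\,dh=J*\kappa,\qquad J(t)=\frac{|t|}\pi\int_{|t|}^\infty\frac{K_1(h)}h\,dh\le Ce^{-|t|/2}.
$$

With $q=\sqrt{1+\xi^2}$, formula (8.2) gives

$$
\widehat J(\xi)=\frac2\pi\int_0^\infty K_1(h)\Big(\frac{\sin\xi h}{\xi}-\frac{1-\cos\xi h}{\xi^2h}\Big)dh=\frac1q-\frac{q-1}{\xi^2}=\frac1{q(q+1)}. \tag{3.3}
$$

In particular $\int J=\frac12$. We denote the nonlinear part of $v$ by

$$
N=v-J*\kappa .
$$

### 3.2. Preliminary estimates

For $\eta>0$, define the local average

$$
\psi^*(s)=\int_{\mathbb R}e^{-\eta|t|}|\psi(s+t)|\,dt.
$$

It satisfies $\psi^*(s+h)\le e^{\eta|h|}\psi^*(s)$. Since the total curvature is $2\pi$, we have $e^{-\eta L/2}\le\kappa^*\le C$ once $\eta=\eta(\varrho)$ is fixed. The next lemma requires no uniform bound on the curvature.

**Lemma 3.1.** *There is $\eta=\eta(\varrho)\in(0,\frac1{16})$ such that the following hold for admissible domains.*

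*(i) $0\le v\le C\kappa^*$ and $|N|\le C(\kappa^*)^2$.*

*(ii) For two domains of the same perimeter,*
$$
|v-\tilde v|\le C(\kappa-\tilde\kappa)^*,\qquad |N-\tilde N|\le C(\kappa^*+\tilde\kappa^*)(\kappa-\tilde\kappa)^* .
$$

*(iii) Suppose that, along a sequence of domains and points $s$, we have $\varepsilon\to0$ and $(\kappa-z\varepsilon)^*(s)=o(\varepsilon)$ for a constant $z$. Then $N(s)=\big(\frac38z^2+o(1)\big)\varepsilon^2$.*

*Proof.* **Step 1: positivity.** The function $w(\mathbf y)=e^{(\mathbf y-\mathbf x(s))\cdot\mathbf n(s)}$ satisfies $\Delta w=w$, and $|\nabla w|\le1$ in $\overline\Omega$ by convexity. Hence $u\ge w$. Evaluating at $\mathbf x(s)$ gives $v\ge0$.

**Step 2: kernel bounds.** The polar angle of $\mathbf x(s)$ increases at the rate $\mathbf x\cdot\mathbf n/|\mathbf x|^2\ge4\varrho/L$, and $|\mathbf x|\ge\varrho L$. Therefore $2c|h|\le r\le|h|$, where $c=\varrho^2<\frac1{16}$.

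For two domains of the same perimeter, put

$$
\vartheta=\Big|\int_0^h(\kappa+\tilde\kappa)(s+t)\,dt\Big|,\qquad \vartheta_1=\Big|\int_0^h|\kappa-\tilde\kappa|(s+t)\,dt\Big| .
$$

From (3.1),

$$
|r^2-\tilde r^2|\le h^2\vartheta\vartheta_1,\qquad h^2-\tilde r^2\le h^2\vartheta^2,\qquad P\le Q_\kappa,
$$
$$
|P-\tilde P|\le Q_{\kappa-\tilde\kappa},\qquad |(P-Q_\kappa)-(\tilde P-Q_{\tilde\kappa})|\le\vartheta^2Q_{\kappa-\tilde\kappa}.
$$

Let $W=h^{-2}e^{-c|h|}$. By (8.1) and the mean value theorem in the variable $r^2$,

$$
\begin{gathered}
\mathcal A\le CWQ_\kappa,\qquad |K_0(r)-K_0(\tilde r)|\le Ce^{-c|h|}\vartheta\vartheta_1,\\
|(\mathcal A-\mathcal A_0)-(\tilde{\mathcal A}-\tilde{\mathcal A}_0)|\le CW\big(\vartheta\vartheta_1Q_\kappa+\vartheta^2Q_{\kappa-\tilde\kappa}\big).
\end{gathered} \tag{3.4}
$$

These bounds also hold when the second curve is a straight line, that is, when $\tilde\kappa=0$ and $\tilde r=|h|$.

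**Step 3: inversion of $I-A$.** The direction $\phi$ of the chord issuing from $\mathbf x(s)$ satisfies $d\phi=Pr^{-2}dh$. Hence

$$
A1=\frac1\pi\int_0^\pi rK_1(r)\,d\phi .
$$

The function $rK_1(r)$ decreases strictly from the value $1$. The chords that meet the disk of radius $\varrho L/2$ fill an angle of at least $2\varrho$ and have length at least $4\varrho$. Thus $A1\le1-2c_1$ for some $c_1(\varrho)>0$.

Since $Q_\kappa\le2\pi|h|$, we also have $|h|\mathcal A\le Ce^{-c|h|}$. We can therefore fix $\eta\le c/8$ so that $\int\mathcal Ae^{\eta|h|}dh\le1-c_1$. Then $A\psi^*\le(1-c_1)\psi^*$. For bounded $w$, the Neumann series gives

$$
|w-Aw|\le\psi^*\quad\Longrightarrow\quad|w|\le\psi^*/c_1. \tag{3.5}
$$

**Step 4: proof of (i) and (ii).** Let $m=\kappa^*(s)+\tilde\kappa^*(s)$ and $E=(\kappa-\tilde\kappa)^*(s)$. Then $\vartheta\le me^{\eta|h|}$ and $\vartheta_1\le Ee^{\eta|h|}$. By Fubini's theorem, $\int_{\mathbb R} We^{4\eta|h|}Q_\psi\,dh\le\psi^*(s)$. Integrating (3.4), we find

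$$
\int\mathcal Ae^{2\eta|h|}dh\le C\kappa^*,\qquad\int|\mathcal A-\tilde{\mathcal A}|e^{2\eta|h|}dh\le CE. \tag{3.6}
$$

The range $|h|>L/2$ contributes at most $Ce^{-L/8}$ to $\frac1\pi\int_{\mathbb R}K_0(|h|)\,dh=1$. It contributes at most $Ce^{-L/8}E$ to $\int_{\mathbb R}|\mathcal A_0-\tilde{\mathcal A}_0|\,dh$. Moreover $e^{-L/8}\le(\kappa^*)^3$. So, with $f_1=f-J*\kappa$, the bounds (3.4) also give

$$
|A1-J*\kappa|\le C(\kappa^*)^3,\qquad|f_1|\le C(\kappa^*)^2,\qquad|f_1-\tilde f_1|\le CmE. \tag{3.7}
$$

Apply (3.5) first to (3.2), and then to

$$
(I-A)(v-\tilde v)=f-\tilde f+(A-\tilde A)\tilde v.
$$

This gives the bounds on $v$ and $v-\tilde v$. The bounds on $N=f_1+Av$ and on $N-\tilde N$ follow from these, (3.6) and (3.7).

**Step 5: proof of (iii).** Here $\kappa^*(s)=O(\varepsilon)$, so $L\to\infty$. By (3.1), $(h^2-r^2)/\varepsilon^2\to z^2h^4/12$ for each $h$. Dominated convergence, justified by (3.4), gives

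$$
\frac{S-1}{\varepsilon^2}\to\frac{z^2}{12\pi}\int_0^\infty h^3K_1(h)\,dh=\frac{z^2}8 .
$$

By (i), $|v(s+h)-z\varepsilon/2|\le o(\varepsilon)e^{2\eta|h|}$. Hence $Av=z^2\varepsilon^2/4+o(\varepsilon^2)$ by (3.6) and (3.7). Finally, $N=(S-1)+(A1-J*\kappa)+Av$, and the middle term is $O(\varepsilon^3)$. ∎

### 3.3. A lower bound for the nonlinear part

**Lemma 3.2.** *For an admissible domain,*
$$
\int_0^LN\,ds=\int_0^Lv\,ds-\pi\ \ge\ \varrho\int_0^Lv^2\,ds-\pi e^{-L/\pi}.
$$

*Proof.* The equality follows from $\int J=\frac12$. Let $d_\Omega$ be the distance to the boundary, and let $u_0=e^{-d_\Omega}$. By the coarea formula and Theorem 8.1,

$$
\|u_0\|_{H^1}^2\le2\int_0^{L/2\pi}e^{-2t}(L-2\pi t)\,dt=L-\pi+\pi e^{-L/\pi}. \tag{3.8}
$$

We have $\langle u,w\rangle_{H^1}=\int_{\partial\Omega}w$ for all $w\in H^1(\Omega)$. Therefore

$$
\|u-u_0\|^2_{H^1}\le\int_0^L v\,ds-\pi+\pi e^{-L/\pi}.
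$$

The function $w=u-u_0$ has trace $v$, and

$$
\varrho L\int_{\partial\Omega}w^2\le\int_\Omega\operatorname{div}(w^2\mathbf x)\le(2+L/2)\|w\|_{H^1}^2\le L\|w\|^2_{H^1}.
$$

Combining the last two displays proves the lemma. ∎

The same test function shows that convexity is automatic when $\mu\le\beta$.

**Proposition 3.1.** *Every steady state with $\mu\le\beta$ is convex.*

*Proof.* Inequality (3.8) holds for all smooth simply connected domains. We have

$$
L^2=\langle u,u_0\rangle_{H^1}^2\le\|u_0\|_{H^1}^2\int_{\partial\Omega}u,\qquad (L+\pi)(L-\pi+\pi e^{-L/\pi})<L^2.
$$

Hence $\int_0^L v\,ds>\pi$. Integrating (2.2) with $k\ge0$ gives $\beta<2$.

Let $m=\min_{\partial\Omega}u$, which is positive by the maximum principle. Suppose that $m<1$. Then $\kappa\ge-\beta(1-m)>m-1/m$. So there is $B\in(1,1/m)$ with $-\kappa\le B-1/B$.

By Theorem 8.1, $w=me^{-Bd_\Omega}$ satisfies $\Delta w\ge w$ weakly, so $w\le u$. At a boundary point where $u=m$, we get $1=\partial_{\mathbf n}u\le mB<1$, a contradiction. Thus $v\ge0$, and $\kappa\ge0$ by (2.2). ∎

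## 4. Steady states near the critical influx

At $\beta=2$, the linear part of (2.2) gives no information on slowly varying curvature. In this section we reduce the problem near this value to an ordinary differential equation with a small nonlocal term.

### 4.1. The reduced equation

For use in Section 6, we allow a continuous forcing term $g$ and consider

$$
\kappa=\beta v+k+g. \tag{4.1}
$$

Equivalently,

$$
\alpha\kappa=N+(J*\kappa-\tfrac12\kappa)+(k+g)/\beta. \tag{4.2}
$$

Since $J$ is even and has mass $\frac12$, every fixed $\varphi\in C^2(\mathbb T)$ satisfies

$$
\int_0^L(J*\kappa-\tfrac12\kappa)\,\varphi(s/L)\,ds=O(L^{-2}). \tag{4.3}
$$

Let $1\le\beta\le3$, and define $p>0$ by $p(p+1)=\beta$. Set

$$
a=1-p^2,\qquad\Gamma=\frac{2p\beta}{2p+1},\qquad\widehat H(\xi)=\frac{\beta}{(2p+1)(q+p)(q+p+1)} .
$$

As $\beta\to2$, we have $a=(\frac83+o(1))\alpha$ and $\Gamma\to\frac43$. The function $\widehat H$ is even, and it is analytic and $O((1+|\xi|)^{-2})$ in the strip $|\operatorname{Im}\xi|\le\frac12$. Hence $H$ is even and $|H(t)|\le Ce^{-|t|/2}$.

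From (3.3), partial fractions in $q$ give

$$
\xi^2+a=(1-\beta\widehat J)\big[\Gamma+(\xi^2+a)(1+\widehat H)\big].
$$

Put $F=\beta N+g$, so that $\kappa-\beta J*\kappa=k+F$. Comparing Fourier coefficients, we find that

$$
y:=\kappa-F-H*F\qquad\text{satisfies}\qquad-y''+ay=b+\Gamma F. \tag{4.4}
$$

Here $b$ is a constant, which vanishes if $k=0$. In particular $y\in C^2$. If $g=0$, Lemma 3.1 gives

$$
|y-\kappa|\le C(\kappa^*)^2. \tag{4.5}
$$

**Lemma 4.1.** *Consider a sequence of admissible solutions of (4.1), with $\beta\to2$ and $g$ uniformly bounded. Let $\varepsilon\to0$, $a/\varepsilon\to a_0$ and $b/\varepsilon^2\to b_0$. Suppose there are points $s_j$ and a constant $M$ such that, for each $T$ and all large $j$,*
$$
\kappa\le M\varepsilon\quad\text{and}\quad g=0\qquad\text{for }|s-s_j|\le T/\sqrt\varepsilon .
$$
*Put $s=s_j+t/\sqrt\varepsilon$. Along a subsequence, $\kappa/\varepsilon$ and $y/\varepsilon$ converge locally uniformly in $t$ to the same bounded solution $z$ of*
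$$
z''=a_0z-b_0-z^2. \tag{4.6}
$$
*Moreover, $N/\varepsilon^2\to\frac38z^2$ pointwise and locally boundedly.*

*Proof.* For bounded $t$, the points at distance more than $1/\sqrt\varepsilon$ from $s$ contribute exponentially little to $\kappa^*$ and to $H*F$. So $\kappa^*=O(\varepsilon)$, $F=O(\varepsilon^2)$ and $y-\kappa=O(\varepsilon^2)$, locally uniformly in $t$.

By (4.4), $y/\varepsilon$ is locally bounded in $C^2$ as a function of $t$. A subsequence therefore converges locally uniformly to a function $z$ with $0\le z\le M$. For each $t$ we then have $(\kappa-z(t)\varepsilon)^*(s)=o(\varepsilon)$.

Lemma 3.1(iii) gives the limit of $N/\varepsilon^2$. Thus $\Gamma F/\varepsilon^2\to\frac43\cdot2\cdot\frac38z^2=z^2$, and we can pass to the limit in (4.4). ∎

### 4.2. Symmetry

**Theorem 4.1.** *There is $\varepsilon_0(\varrho)>0$ with the following property. Let $\Omega$ be an admissible steady state, not a disk, with $|\beta-2|\le\varepsilon_0$ and $\max\kappa\le\varepsilon_0$. Then there are an integer $n\ge1$ and a choice of the origin of $s$ such that, with $\ell=L/2n$, the functions $\kappa$ and $y$ are even and $2\ell$-periodic, and $y$ decreases on $[0,\ell]$.*

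*Proof.* Let $y'(s_0)=0$. The mirror image of $\Omega$ has curvature $\tilde\kappa(s)=\kappa(2s_0-s)$. Its functions $\tilde N$ and $\tilde y$ are the corresponding reflections of $N$ and $y$. The difference $\chi=y-\tilde y$ satisfies

$$
\chi''=a\chi-\Gamma\beta(N-\tilde N),\qquad\chi(s_0)=\chi'(s_0)=0 .
$$

We use the norm $\|\psi\|=\sup_{s\in\mathbb R}e^{-\eta|s-s_0|/2}|\psi(s)|$. Both $\psi\mapsto\psi^*$ and convolution with $H$ are bounded in this norm. By Lemma 3.1(ii) and the definition of $y$,

$$
\|N-\tilde N\|\le C\varepsilon_0\|\kappa-\tilde\kappa\|,\qquad\|\kappa-\tilde\kappa\|\le\|\chi\|+C\varepsilon_0\|\kappa-\tilde\kappa\| .
$$

For small $\varepsilon_0$, integrating twice from $s_0$ gives

$$
\|\chi\|\le4\eta^{-2}\|\chi''\|\le C\varepsilon_0\|\chi\|.
$$

After decreasing $\varepsilon_0$, we conclude that $\chi=0$ and $\kappa=\tilde\kappa$.

Thus $\kappa$ and $y$ are even about every critical point of $y$. Twice the distance between two critical points is therefore a period of $\kappa$. As $\kappa$ is not constant, the critical points are isolated. Place the origin at a maximum of $y$, and let $\ell$ be the next critical point. Then $y$ decreases strictly on $[0,\ell]$ and has minimal period $2\ell$, which must divide $L$. ∎

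### 4.3. Convergence to the disk

**Lemma 4.2.** *Consider steady states as in Theorem 4.1 with $\beta\to2$, $\varepsilon:=\max\kappa\to0$, $\alpha=O(\varepsilon)$ and $\sqrt\varepsilon\,\ell\to\infty$. Along a subsequence, Lemma 4.1 applies with $s_j=0$. The limit $z$ is even, satisfies $z(0)=1$, and is nonincreasing on $[0,\infty)$. If $z_*=z(+\infty)$, then*
$$
\lim_{T\to\infty}\ \limsup_{j\to\infty}\ \sup_{T/\sqrt\varepsilon\le s\le\ell}\Big|\frac{\kappa(s)}\varepsilon-z_*\Big|=0. \tag{4.7}
$$
*If $z_*=0$, then $z=\operatorname{sech}^2(t/\sqrt6)$ and $\alpha/\varepsilon\to\frac14$.*

*Proof.* Averaging (4.4) shows that $b=O(\varepsilon^2)$. So, along a subsequence, Lemma 4.1 applies with any base points. The stated properties of $z$ follow from Theorem 4.1 and (4.5).

Since $y$ is monotone, (4.7) follows once we know that $y(\ell)/\varepsilon\to z_*$. Suppose that this fails. Along a subsequence, we can then find a number $\zeta<z_*$ which is not an equilibrium of (4.6), and points $s_j\in(0,\ell)$ with $y(s_j)=\zeta\varepsilon$. Necessarily $\sqrt\varepsilon s_j\to\infty$. Lemma 4.1 now produces a bounded, nonconstant solution which is nonincreasing on $(-\infty,0]$. This contradicts Lemma 8.1(a).

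The last assertion follows from Lemma 8.1(b) and $a\sim\frac83\alpha$. ∎

**Proposition 4.1.** *Suppose that admissible steady states satisfy $\beta\to2$, $\varepsilon:=\max\kappa\to0$ and $[\kappa]\to\nu$. Then $\nu=2\pi\,dt$.*

*Proof.* We have $\int_0^L|N|\le C\int_0^L\kappa^2$ and $\int_0^L\kappa^2\ge4\pi^2/L$. Test (4.2) with $\varphi(s/L)$, where $\varphi\in C^2(\mathbb T)$ has mean zero. Using (4.3), we obtain

$$
\alpha\int_{\mathbb T}\varphi\,d[\kappa]=O\Big(\int_0^L\kappa^2ds\Big).
$$

So the conclusion holds whenever

$$
\int_0^L\kappa^2ds=o(|\alpha|) \tag{4.8}
$$

along a subsequence. Since $\int_0^L\kappa^2\le2\pi\varepsilon$, we may assume that $\alpha=O(\varepsilon)$.

We may also assume that the domains are not disks, so that Theorem 4.1 applies. If $n$ is unbounded, then $\nu$ is translation invariant and we are done. Hence we take $n$ constant.

Now $\varepsilon\ell\ge\pi/n$, so Lemma 4.2 applies. For fixed $T$, the arc $|s|\le T/\sqrt\varepsilon$ has total curvature $o(1)$ and length $o(L)$. If $z_*>0$, then (4.7) shows that $\nu$ is a multiple of $dt$. If $z_*=0$, then (4.7) gives $\int_0^L\kappa^2=o(\varepsilon)$, while $\alpha\sim\varepsilon/4$. Thus (4.8) holds. ∎

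## 5. Convergence of large steady states

In this section we determine the structure of an arbitrary limit shape. The key point is that the nonlinear term $N$ survives in the limit only at corners.

### 5.1. The structure theorem

**Theorem 5.1.** *Every limit shape $D$ is a disk or a disk-polygon. If $D$ is not a disk, then*
$$
0<\liminf\beta_j\le\limsup\beta_j<2,\qquad\mu_j-\beta_j=O(1/L_j).
$$

*Proof.* It suffices to argue along subsequences. We may assume that the domains are admissible, that $\beta_j$ converges in $[0,\infty]$, and that $[\kappa]\to\nu$. Then $[J*\kappa]\to\nu/2$ and $[\kappa^*]\to2\nu/\eta$. Since $|N|\le C\kappa^*$, we may also assume that $[N]$ converges weakly to a signed measure $\omega$.

Let $I\subset\mathbb T$ be an open arc whose closure lies in the interior of a closed arc $I'$. Then $\limsup_j\sup_{t\in I}\kappa^*(Lt)\le\nu(I')$. By Lemma 3.1(i), $|\omega|\le C\nu(I')\,\nu$ on $I$.

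Let $I$ and $I'$ run through the arcs with rational endpoints. We find that $\omega$ has a density with respect to $\nu$, bounded by $C\nu(\{t\})$ at $\nu$-almost every $t$. Hence

$$
\omega\text{ is purely atomic},\qquad|\omega(\{t\})|\le C\nu(\{t\})^2. \tag{5.1}
$$

In addition, Lemma 3.2 gives

$$
\omega(\mathbb T)\ge\varrho\limsup\int_0^Lv^2ds\ge0. \tag{5.2}
$$

If $\beta_j\to0$, then (2.2) shows that $\nu$ is a multiple of $dt$, so $D$ is a disk. Otherwise $\alpha_j\to\bar\alpha\in[-\frac12,\infty)$. Integrating (4.2), we see that $kL/\beta$ has a finite limit $k_0$. Passing to the limit in (4.2) then gives

$$
\bar\alpha\,\nu=\omega+k_0\,dt .
$$

Split $\nu=\nu_{\rm at}+\nu_{\rm c}$ into its atomic and non-atomic parts. By (5.1),

$$
\bar\alpha\,\nu_{\rm at}=\omega,\qquad\bar\alpha\,\nu_{\rm c}=k_0\,dt. \tag{5.3}
$$

If $\bar\alpha<0$, then (5.2) forces $\nu_{\rm at}=0$, and $D$ is a disk.

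Suppose that $\bar\alpha\ge0$. Then $k=O(1/L)$. By (5.2) and (5.3), $\limsup\int_0^L v^2\le C\bar\alpha$. By (2.2), the same bound holds for $\int_0^L\kappa^2$. Since $\kappa\le C\kappa^*+|k|$ and $\kappa^*\le C\|\kappa\|_{L^2(0,L)}$, we obtain

$$
\limsup_j\ \max\kappa\le C\sqrt{\bar\alpha}. \tag{5.4}
$$

If $\bar\alpha=0$, Proposition 4.1 now shows that $D$ is a disk.

If $\bar\alpha>0$, then $\nu_{\rm c}$ is a multiple of $dt$. By (5.1) and (5.3), each atom of $\nu$, of mass $\Theta$, satisfies

$$
\bar\alpha\le C\Theta. \tag{5.5}
$$

So there are only finitely many atoms. This is the only case in which $D$ can fail to be a disk, and in it $0<\lim\beta_j<2$ and $k=O(1/L)$. ∎

### 5.2. Limit shapes with a flat corner

**Theorem 5.2.** *For each $\varrho>0$ there is $\Theta_0>0$ with the following property. If a limit shape contains a disk of radius $2\varrho$ and has a corner of exterior angle $\Theta\le\Theta_0$, then it is a regular disk-polygon. Moreover, every limit point $\bar\beta$ of $\beta_j$ satisfies*
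$$
2-\bar\beta=\frac{\Theta^2}{24}\,(1+o(1))\qquad\text{as }\Theta\to0,
$$
*uniformly for fixed $\varrho$.*

*Proof.* **Step 1: regularity.** By (5.5) and (5.4), Theorem 4.1 applies for large $j$ if $\Theta_0$ is small. Since $\nu$ has an atom, $n$ is bounded, and we may take it constant. Then $\nu$ is $1/n$-periodic.

By monotonicity, $y(s)\le s^{-1}\int_0^\ell|y|\le C/s$ on $(0,\ell]$. Therefore (4.5) gives

$$
\kappa\le C/s+C(\max\kappa)\,\kappa^*\qquad\text{on }(0,\ell].
$$

Consequently $\nu(\{t\})\le C\sqrt{\bar\alpha}\,\nu(\{t\})$ for $t\notin\frac1n\mathbb Z$. For small $\Theta_0$, the atoms therefore lie exactly at the points $i/n$, and their masses are equal. A single arc of constant curvature which turns by less than $2\pi$ cannot close, so $n\ge2$. Hence the limit shape is regular.

**Step 2: the angle.** Take a sequence of such limit shapes with $\Theta\to0$. For each one, choose $t_0\in(0,1/2n)$ with $\nu([-t_0,t_0])\le2\Theta$. By (5.3), $\omega([-t_0,t_0])=\bar\alpha\Theta$.

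For each limit shape, select an approximating steady state of sufficiently large index, and put $I=[-t_0L,t_0L]$. This yields a single sequence of steady states with $\varepsilon=\max\kappa\to0$ and

$$
\alpha\sim\bar\alpha,\qquad\alpha t_0L\to\infty,\qquad\int_I\kappa^*ds\le C\Theta,\qquad\int_IN\,ds\sim\alpha\Theta .
$$

Since $|N|\le C\varepsilon\kappa^*$, we get $\alpha=O(\varepsilon)$. Hence $\varepsilon\ell\ge\varepsilon t_0L\to\infty$, and Lemma 4.2 applies. As $\int_0^\ell\kappa\le\pi$, (4.7) forces $z_*=0$. Thus $\alpha\sim\varepsilon/4$ and $\int_{\mathbb R}z^2=\frac43\sqrt6$.

By Lemma 4.1, the integral of $N$ over $|s|\le T/\sqrt\varepsilon$ equals

$$
\varepsilon^{3/2}\Big(\frac38\int_{-T}^Tz^2\,dt+o(1)\Big).
$$

On the rest of $I$, (4.7) gives $\kappa^*\le e_T\varepsilon$ for large indices, where $e_T\to0$ as $T\to\infty$. So the rest contributes at most $Ce_T\varepsilon\Theta$ in absolute value. Letting $T\to\infty$, we find $\varepsilon\Theta/4\sim\frac12\sqrt6\,\varepsilon^{3/2}$, that is, $\Theta^2\sim24\varepsilon$. Finally, $2-\bar\beta\sim4\bar\alpha\sim\varepsilon$. ∎

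## 6. Existence of steady states with polygonal limits

In this section we construct steady states by Schauder's theorem, in a class of monotone curvatures which excludes the circle. Fix $n\ge2$, and put $\gamma=\pi/n$ and $\ell=L/2n$.

Call a bounded function $\kappa\ge0$ a *profile* if it is even, $2\ell$-periodic and nonincreasing on $[0,\ell]$, with $\int_0^\ell\kappa=\gamma$. A shift by one period rotates the curve with curvature $\kappa$ by $2\pi/n$. So this curve closes and bounds a convex domain of perimeter $L$. We place the domain so that the rays at angles $0$ and $\gamma$ lie on axes of symmetry and pass through $\mathbf x(0)$ and $\mathbf x(\ell)$.

### 6.1. A monotonicity lemma

**Lemma 6.1.** *If $\kappa$ is a profile and $L\ge4$, then $v$ is nonincreasing on $[0,\ell]$.*

*Proof.* Every profile is an $L^1$ limit of smooth positive profiles, whose domains are admissible with a common $\varrho$. By Lemma 3.1(ii), we may therefore assume that $\kappa$ is smooth and positive.

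We use $\theta$ as the parameter on the boundary. Write $u_s$ for the tangential derivative, and $u_{nt},u_{tt}$ for components of the Hessian. Differentiating $\partial_{\mathbf n}u=1$ gives

$$
u_{nt}=-\kappa u_s. \tag{6.1}
$$

**Step 1: $u$ is nondecreasing away from each axis of symmetry.** Take the axis to be $\{x_2=0\}$. Suppose that $w=\partial_2u$ has a negative minimum on $\overline\Omega\cap\{x_2\ge0\}$. Since $\Delta w=w$ and $w=0$ on the axis, the minimum is attained at a point of $\partial\Omega$ with $\sin\theta>0$.

At this point $w=\sin\theta+u_s\cos\theta<0$, so $u_s\cos\theta<0$. Also $0=w_s=u_{nt}\sin\theta+u_{tt}\cos\theta$. Using (6.1) and $u\ge1$ on $\partial\Omega$, we get

$$
\partial_{\mathbf n}w=(u-u_{tt})\sin\theta+u_{nt}\cos\theta=u\sin\theta-\frac{\kappa u_s}{\cos\theta}>0 .
$$

This is impossible at a minimum.

Let $\Sigma$ be the part of $\Omega$ between the rays at angles $0$ and $\gamma$. We have shown that $\nabla u\cdot\mathbf t(0)\ge0\ge\nabla u\cdot\mathbf t(\gamma)$ in $\overline\Sigma$. Hence $\nabla u$ is a nonnegative multiple of $\mathbf n(0)$ on the first straight side of $\Sigma$, and of $\mathbf n(\gamma)$ on the second. On the curved side,

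$$
-\tan\theta\le u_s(\theta)\le\tan(\gamma-\theta),\qquad0<\theta<\gamma. \tag{6.2}
$$

**Step 2: rotation about a center of curvature.** Suppose that $u_s$ has a positive maximum on $[0,\gamma]$, at $\theta_0$. By symmetry, $0<\theta_0<\gamma$.

The radius of curvature $R=1/\kappa$ satisfies $R'\ge0$ on $[0,\gamma]$. The center of curvature $\mathbf c=\mathbf x-R\mathbf n$ satisfies $\mathbf c'=-R'\mathbf n$. Consider

$$
w(\mathbf y)=(\mathbf y-\mathbf c(\theta_0))^\perp\cdot\nabla u(\mathbf y),
$$

which solves $\Delta w=w$. On the two straight sides of $\Sigma$, it equals $|\nabla u|$ times, respectively,

$$
\mathbf c(\theta_0)\cdot\mathbf t(0)=-\int_0^{\theta_0}R'(\phi)\sin\phi\,d\phi,\qquad\mathbf c(\theta_0)\cdot\mathbf t(\gamma)=-\int_{\theta_0}^\gamma R'(\phi)\sin(\gamma-\phi)\,d\phi .
$$

Both quantities are nonpositive. On the curved side,

$$
\mathbf x(\theta)-\mathbf c(\theta_0)=R(\theta_0)\mathbf n(\theta)+\int_{\theta_0}^\theta R'(\phi)\big(\mathbf n(\theta)-\mathbf n(\phi)\big)d\phi,
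$$

and therefore

$$
w(\mathbf x(\theta))=R(\theta_0)u_s(\theta)-\int_{\theta_0}^\theta R'(\phi)\sin(\theta-\phi)\Big[1-u_s(\theta)\tan\frac{\theta-\phi}2\Big]d\phi .
$$

The bracket is nonnegative by (6.2), because $\gamma\le\pi/2$. So the integral is nonnegative, both for $\theta>\theta_0$ and for $\theta<\theta_0$.

It follows that $w$ attains its maximum over $\overline\Sigma$ at $\mathbf x(\theta_0)$, and that this maximum is positive. Hopf's lemma gives $\partial_{\mathbf n}w>0$ there. But at this point $\partial_{\mathbf n}w=u_s+Ru_{nt}=0$, by (6.1). This contradiction shows that $u_s\le0$. ∎

### 6.2. The existence theorem

**Theorem 6.1.** *Let $D_{n,\lambda}$ be any regular disk-polygon. For every sufficiently large $L$, there is a convex steady state $\Omega_L$ of perimeter $L$, with parameters $0<\mu\le\beta<2$, whose curvature is a profile. These steady states satisfy $\overline\Omega_L/L\to D_{n,\lambda}$ as $L\to\infty$.*

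*Proof.* Assume first that $0<\lambda<1$, and let $\ell\ge1/\lambda$.

**Step 1: the fixed point.** Put

$$
\mathcal B(\psi)=\frac2{\gamma\ell}\int_0^\ell s\,\psi(s)\,ds .
$$

We claim that profiles with $\mathcal B(\kappa)=\lambda$ give admissible domains, with $\varrho=\lambda/13$. For $n\ge3$, the domain contains a regular $n$-gon of circumradius at least $L/2\pi$, and hence a disk of radius $L/4\pi$. For $n=2$, its semi-axes satisfy

$$
\int_0^\ell\cos\theta\,ds\ge\int_0^\ell\Big(1-\frac\theta\gamma\Big)ds=\frac{\lambda\ell}2,\qquad\int_0^\ell\sin\theta\,ds\ge\int_0^\ell\frac\theta\gamma\,ds\ge\frac\ell2 .
$$

So it contains a disk of radius $\lambda L/(8\sqrt2)$. This proves the claim.

For such a profile, Lemma 3.2 gives $\int_0^\ell v\ge\gamma/4$. By Lemmas 3.1 and 6.1,

$$
V=\gamma v\Big/\int_0^\ell v\,ds
$$

is a profile bounded by a constant $C_1(\lambda)$.

We correct the value of $\mathcal B(V)$ with two fixed profiles, given on $[0,\ell]$ by $g_0=\gamma/\ell$ and $g_1=2\gamma(1-s)_+$. They satisfy

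$$
\mathcal B(g_1)=\frac2{3\ell}<\lambda<1=\mathcal B(g_0).
$$

Define

$$
\mathcal T\kappa=\begin{cases}(1-\tau)V+\tau g_0&\text{if }\mathcal B(V)\le\lambda,\\(1-\tau)V+\tau g_1&\text{if }\mathcal B(V)>\lambda,\end{cases}
$$

where $\tau\in[0,1)$ is the unique number for which $\mathcal B(\mathcal T\kappa)=\lambda$.

The profiles with $\mathcal B(\kappa)=\lambda$ and $\kappa\le C_1+2\gamma$ form a nonempty convex set, which is compact in $L^1(0,\ell)$. The map $\mathcal T$ sends this set into itself, and it is continuous by Lemma 3.1(ii). By Schauder's theorem it has a fixed point. For some $\beta\in(0,4]$, the fixed point satisfies one of

$$
\text{(I)}\quad\kappa=\beta v+k,\ \ k\ge0;\qquad\qquad\text{(II)}\quad\kappa=\beta v+\tau g_1,\ \ 0<\tau<1.
$$

Monotonicity gives $\kappa(s)\le\gamma/s$ on $(0,\ell]$. So every sequence of fixed points with $\ell\to\infty$ has a subsequence along which $\ell\kappa(\ell x)$ converges pointwise on $(0,1)$ to a nonincreasing function $\Phi$. By dominated convergence,

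$$
\int_0^1x\,\Phi(x)\,dx=\frac{\lambda\gamma}2. \tag{6.3}
$$

**Step 2: case (II) does not occur for large $\ell$.** Suppose that it occurs along such a sequence. By (6.3), there is $\varphi\in C_c^\infty(0,1)$ with $\int\Phi\varphi>0$. On the support of $\varphi(s/\ell)$, we have $g_1=0$ for large $\ell$, $\kappa^*=O(1/\ell)$ and $N=O(1/\ell^2)$. Testing (4.2) with this function and using (4.3), we get $\alpha=O(1/\ell)$. In particular $\beta\to2$.

Next, integrate (4.2) over the whole boundary and use Lemma 3.2:

$$
2\pi\alpha\ge\varrho\int_0^Lv^2ds+\frac{2\pi\tau}\beta-\pi e^{-L/\pi}.
$$

Hence $\int_0^L v^2$ and $\tau$ are $O(1/\ell)$, and so is $\int_0^L\kappa^2$. Thus $\ell\kappa(\ell x)$ is bounded in $L^2(0,1)$, which implies $\int_0^1\Phi=\gamma$. Since $\lambda<1$, (6.3) shows that $\Phi$ is not constant.

Put $\varepsilon=1/\ell$. We have $b=0$ in (4.4), and we may assume that $a/\varepsilon\to a_0$. Choose $0<x_1<x_2<1$ and $\zeta\notin\{0,a_0\}$ with $\Phi(x_1)>\zeta>\Phi(x_2)$. Since $\kappa$ is continuous, there are points $s_j\in(x_1\ell,x_2\ell)$ with $\kappa(s_j)=\zeta\varepsilon$.

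Lemma 4.1 gives a bounded nonincreasing solution of (4.6) with $z(0)=\zeta$. It is not constant, because $\zeta$ is not an equilibrium. This contradicts Lemma 8.1(a).

**Step 3: the limit.** For large $\ell$, the fixed points thus solve (2.2) with $\mu=\beta-k\le\beta$. The proof of Theorem 5.1 does not use the sign of $\mu$, so it applies to them. Every limit $\nu$ of $[\kappa]$ is therefore a multiple of $dt$ plus finitely many atoms.

Since $\kappa\le\gamma/s$ on $(0,\ell]$, the atoms lie at the points $i/n$. Their masses are equal by periodicity. The function $\Phi$ is constant, so $\Phi=\lambda\gamma$ by (6.3). Hence $\nu$ is the curvature measure of $D_{n,\lambda}$. As this body is not a disk, Theorem 5.1 gives $\mu>0$ and $\beta<2$ for large $L$.

Finally, let $\lambda=0$ and $n\ge3$. We have $D_{n,\lambda'}\to D_{n,0}$ as $\lambda'\to0$. So it suffices to apply the above with $\lambda'=\lambda'(L)$ tending to zero slowly enough. ∎

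**Remark 6.1.** Fix $n$ and let $\lambda\to1$. By Theorem 5.2, the limiting influx of these steady states tends to $2$. So the constant $2$ in Theorem 5.1 cannot be lowered.

## 7. Conclusion

The limit shapes of the modified Hele-Shaw problem include the disk and all regular disk-polygons, and they include nothing other than disks and disk-polygons. Among bodies with a given lower bound on the inradius and sufficiently many corners, Theorems 5.2 and 6.1 give a complete classification: exactly the regular disk-polygons occur. When $\mu\le\beta$, Proposition 3.1 removes the assumption of convexity.

We have not decided whether an irregular disk-polygon with no flat corner can be a limit shape. Non-convex limits for $\mu>\beta$, and the stability of the steady states constructed here, are also not addressed.

## 8. Appendix

**Bessel functions** (see [1]). We have $(rK_1)'=-rK_0$, and $rK_1(r)\to1$ as $r\to0$. Moreover,

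$$
\frac{dK_0}{d(r^2)}=-\frac{K_1}{2r},\qquad\frac{d(K_1/r)}{d(r^2)}=-\frac{K_2}{2r^2},\qquad rK_1+r^2K_2\le Ce^{-r/2}. \tag{8.1}
$$

We also have $\int_0^\infty h^3K_1\,dh=3\pi/2$ and $\frac2\pi\int_0^\infty K_0(h)\cos\xi h\,dh=1/q$. Integrating the last identity by parts, and then integrating in $\xi$, gives

$$
\frac2\pi\int_0^\infty K_1(h)\sin\xi h\,dh=\frac\xi q,\qquad\frac2\pi\int_0^\infty K_1(h)\frac{1-\cos\xi h}h\,dh=q-1. \tag{8.2}
$$

**Theorem 8.1** (interior parallels). *Let $\Omega$ be a bounded plane domain which is convex, or smooth and simply connected. Then the set $\{d_\Omega=t\}$ has length at most $L-2\pi t$ for almost every $t\in(0,\max d_\Omega)$. If $\Omega$ is smooth and $\kappa\ge-\kappa_0$ with $\kappa_0\ge0$, then $\Delta d_\Omega\le\kappa_0$ in the sense of distributions.*

The first statement follows from Steiner's formula in the convex case and is due to Sz.-Nagy [15] in general. The second is the standard Laplacian comparison for the distance function.

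**Lemma 8.1.** *Let $z$ be a bounded solution of (4.6) on $\mathbb R$.*

*(a) If $z$ is nonincreasing on $(-\infty,0]$, then it is constant.*

*(b) If $z(0)=1$, $z'(0)=0$ and $z$ decreases to $0$ as $t\to\infty$, then $b_0=0$, $a_0=\frac23$ and $z=\operatorname{sech}^2(t/\sqrt6)$.*

*Proof.* (a) The limit $z_-=z(-\infty)$ is an equilibrium, and $z'\to0$ at $-\infty$. Put $w=z_--z$ and $a_1=a_0-2z_-$. Then

$$
w''=a_1w+w^2,\qquad w'^2=w^2\big(a_1+\tfrac23w\big).
$$

If $a_1<0$, then $w$ vanishes near $-\infty$, and hence everywhere. If $a_1\ge0$ and $w\not\equiv0$, then $w$ remains positive, increasing and convex, so it is unbounded.

(b) Zero is an equilibrium, so $b_0=0$ and $z'^2=z^2(a_0-\frac23z)$. Evaluating at $t=0$ gives $a_0=\frac23$. The stated function solves the resulting initial value problem. ∎

## References

[1] M. Abramowitz, I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.

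[2] B. Andrews, Classification of limiting shapes for isotropic curve flows, *J. Amer. Math. Soc.* 16 (2003).

[3] A. Borisovich, A. Friedman, Symmetry-breaking bifurcations for free boundary problems, *Indiana Univ. Math. J.* 54 (2005).

[4] M. Ehrnström, J. Escher, B.-V. Matioc, Steady-state fingering patterns for a periodic Muskat problem, arXiv:1303.6724.

[5] G. Faye, A. Scheel, Center manifolds without a phase space, *Trans. Amer. Math. Soc.* 370 (2018).

[6] A. Friedman, F. Reitich, Symmetry-breaking bifurcation of analytic solutions to free boundary problems: an application to a model of tumor growth, *Trans. Amer. Math. Soc.* 353 (2001).

[7] D. Jerison, N. Nadirashvili, The "hot spots" conjecture for domains with two axes of symmetry, *J. Amer. Math. Soc.* 13 (2000).

[8] K. Kirchgässner, Wave-solutions of reversible systems and applications, *J. Differential Equations* 45 (1982).

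[9] P.-L. Lions, The concentration-compactness principle in the calculus of variations. The limit case, part 1, *Rev. Mat. Iberoamericana* 1 (1985).

[10] R. Magnanini, S. Sakaguchi, Matzoh ball soup: heat conductors with a stationary isothermic surface, *Ann. of Math.* 156 (2002).

[11] B. Merlet, M. Pegon, Large mass rigidity for a liquid drop model in 2D with kernels of finite moments, *J. Éc. polytech. Math.* 9 (2022).

[12] G. Moon, Y. Wu, Global bifurcation of steady surface capillary waves on a 2D droplet, arXiv:2407.16794.

[13] C. B. Muratov, M. Novaga, T. M. Simon, Euler's elastica functional as a large mass limit of a two-dimensional non-local isoperimetric problem, arXiv:2508.18894.

[14] L. E. Payne, H. F. Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, *J. Math. Anal. Appl.* 2 (1961).

[15] B. Sz.-Nagy, Über Parallelmengen nichtkonvexer ebener Bereiche, *Acta Sci. Math. (Szeged)* 20 (1959).

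[16] X. E. Zhao, W. Hao, B. Hu, Convergence analysis of neural networks for solving a free boundary problem, arXiv:2011.00315.

[17] X. E. Zhao, J. Shi, On determination of the bifurcation type for a free boundary problem modeling tumor growth, arXiv:2502.15065.
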